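# Minimax Lower Bounds for Decentralized Batch Multi-Agent Reinforcement Learning Without a Common Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for decentralized batch multi-agent reinforcement learning (MARL) can be independent of the number of states, even when only the team-average reward has any structure. Such guarantees rely on one trajectory along which every agent records its private reward. In this work, we determine how far this requirement can be relaxed. Suppose that several trajectories of length $T$ are generated by unknown behavior policies, and that each carries the rewards of some of the agents. Let $\rho$ be the least number of trajectories that together carry all rewards. With $S$ states, concentrability $C$, and a Bellman-complete class of pseudo-dimension $V$, we show that the minimax error is
$$\sqrt{C\,V^{1/\rho}S^{1-1/\rho}/T},$$
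up to logarithms and factors polynomial in the horizon and in the numbers of agents and trajectories. This holds in both the cooperative and the two-team competitive settings. The lower bound allows unlimited communication and a known transition kernel, and its exponent persists for behavior policies arbitrarily close to uniform. If every agent has a private trajectory, then $O(\log S)$ agents suffice to force $\Omega(S)$ samples at constant accuracy.

## 1 Introduction

Many multi-agent systems consist of agents that act in one environment but are rewarded separately. In decentralized MARL, these agents maximize the average of their returns, and each observes only its own reward (Kar et al., 2013). The team may act alone, or it may face an opposing team in a zero-sum game.

Zhang et al. (2018) gave a finite-sample analysis of both settings in the batch regime. Their bound for decentralized fitted Q-iteration does not involve the number of states. It is governed by an *effective dimension* $(N+1)V$, where $N$ is the team size and $V$ is the pseudo-dimension of the function class, and they ask how this quantity can be sharpened. Their class needs to be closed only under the *team-average* Bellman operator, so the individual rewards may be arbitrarily complicated.

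This generality rests on the data model. All agents record their rewards along the same trajectory, and the complicated parts cancel in the least-squares objective. A decentralized team may instead have collected its data in separate runs, under different controllers, with only some agents logging each run. If agent $i$ has data from a distribution $\nu_i$, the pooled objective fits $\sum_i\nu_ir^i/\sum_i\nu_i$, which is not the team reward. We ask what the best algorithm can achieve with such data.

The answer is controlled by a set-cover number. Let $\rho$ be the least number of trajectories that together carry every agent's reward. The effective dimension is then the weighted geometric mean $V^{1/\rho}S^{1-1/\rho}$.

| Who records each trajectory | $\rho$ | Effective dimension |
|---|---|---|
| All agents | $1$ | $V$ |
| Trajectory $i$: all agents except $i$ | $2$ | $\sqrt{VS}$ |
| Trajectory $i$: agent $i$ and its neighbors in a graph $G$ | domination number of $G$ | $V^{1/\rho}S^{1-1/\rho}$ |
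| Trajectory $i$: agent $i$ alone | $N$ | $V^{1/N}S^{1-1/N}$ |

**Main Contribution.** Our contribution has three parts. First, we prove lower and upper bounds with this effective dimension for every recording pattern (Theorem 4.4). A power of $S$ is therefore unavoidable unless one trajectory carries all rewards. Second, we show that heterogeneous rewards alone are harmless, as are heterogeneous behavior policies alone. With heterogeneous rewards, however, arbitrarily small differences in behavior produce the full exponent $1-1/\rho$ (Theorem 4.9). Third, we show that the obstruction persists at constant accuracy, where it is governed by partial covers (Theorems 4.10 and 4.11).

The lower bounds share one idea. If fewer than $\rho$ trajectories visit a state, then some agent's reward at that state is unseen. An adversary who knew which agent could change the team reward there without being noticed. But the instance must be fixed before the data are drawn, completeness must hold exactly, and every trajectory must cover every action. Lemma 5.1 shows that a fixed prior can imitate this adversary under all three constraints.

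**Related Work.** Batch RL under completeness and concentrability was analyzed by Munos and Szepesvári (2008), Antos et al. (2008), and Chen and Jiang (2019). Error propagation for zero-sum games is due to Pérolat et al. (2015). The case $\rho=1$ of our upper bound is essentially contained in this literature. The lower bound of Foster et al. (2022) drops completeness, and that of Liu et al. (2026) weakens coverage. Our instances satisfy both conditions.

In federated offline RL, Woo et al. (2024) show that agents with different behavior policies benefit from pooling their coverage. Their model is tabular and has a common reward. Zhou et al. (2022) allow sites to differ, but assume a linear model at each site. Neither work treats structure that appears only after averaging over agents.

The closest work is in causal inference. Robins and Ritov (1997) showed that unknown propensities obstruct estimation with high-dimensional covariates. For a covariate with $S$ values, Zeng et al. (2024) prove that a general treatment effect needs $\Omega(S/\log S)$ samples. They also show that a homogeneous effect can be estimated consistently once $T\gg\sqrt S$. That result is the analogue of our case $N=\rho=2$ with bounded $V$. To our knowledge, the higher exponents and their characterization by set covers are new.

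Several of our tools are borrowed. Moment matching goes back to Lepski et al. (1999), and Raskhodnikova et al. (2009) combined it with the scarcity of $k$-wise collisions. Chebyshev extrapolation to zero is used as in Wu and Yang (2019). Our algorithm combines the Bellman-residual test of Antos et al. (2008) with the disagreement threshold of Amortila et al. (2024). Its last step is a form of generalized policy improvement (Barreto et al., 2017).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. For a measure $\mu$, we let $\mu(f)=\int f\,d\mu$ and $\|f\|_\mu=\mu(f^2)^{1/2}$. The letters $c,c'$ denote positive absolute constants that may change between occurrences.

## 2 Problem Formulation

This section recalls the model of Zhang et al. (2018) and extends its data model.

### 2.1 Cooperative and Two-Team Competitive MARL

A team of $N$ agents has a finite joint action set $\mathcal A$, and the opposing team has a finite joint action set $\mathcal B$. The cooperative setting is the case $|\mathcal B|=1$. Let $\mathcal S$ be a finite state space, and let $\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$. At $x\in\mathcal X$, agent $i$ receives a random reward in $[0,1]$ with mean $r^i(x)$, and the next state is drawn from $P(\cdot\mid x)$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

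Let $\bar r=N^{-1}\sum_ir^i$. For $f:\mathcal X\to\mathbb R$, let $\operatorname{val}f(s)$ be the value of the matrix game $f(s,\cdot,\cdot)$. The Bellman operator and the average Bellman operator are
$$(\mathcal Tf)(x)=\bar r(x)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid x)}\operatorname{val}f(s'),\qquad \widetilde{\mathcal T}(f^1,\dots,f^N)=\frac1N\sum_{i}\mathcal Tf^i .$$
The fixed point of $\mathcal T$ is $Q^*$. For stationary team policies $\pi$ and $\sigma$, let $P_{\pi,\sigma}$ be the induced transition operator on $\mathcal X$. We set $Q_{\pi,\sigma}=(I-\gamma P_{\pi,\sigma})^{-1}\bar r$ and $Q_\pi=\min_\sigma Q_{\pi,\sigma}$.

### 2.2 Batches With Partial Reward Records

**Definition 2.1 (Recording Pattern).** A recording pattern is a list $\mathcal E=(E_1,\dots,E_m)$ of nonempty subsets of $[N]$ whose union is $[N]$. Batch $e\in[m]$ is a trajectory of $T$ records
$$\big(x_t,\ (r^i_t)_{i\in E_e},\ s_{t+1}\big)$$
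generated by a stationary behavior policy $\pi_e$. For $F\subseteq[m]$, let $U(F)=\bigcup_{e\in F}E_e$. Define
$$\eta_k=1-\frac1N\max_{|F|\le k}|U(F)|,\qquad \rho=\min\{k:\eta_k=0\}.$$

Thus $\eta_k$ is the least fraction of agents that $k$ batches leave uncovered, and $\rho\le\min\{m,N\}$. Zhang et al. consider $m=1$. As in their work, the behavior policies are not assumed known. A reward that was not recorded cannot be queried afterwards.

A *learner* sees all batches and outputs a stationary team policy $\hat\pi$. Our lower bounds thus apply to every decentralized algorithm on every communication network.

## 3 Algorithms

We now give the algorithm that matches our lower bounds. It merges records from different batches that fall on the same point of $\mathcal X$, and then tests Bellman residuals on the merged records. The mixing parameter $\tau$ and the evaluation distribution $\mu$ are specified in §4.

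**Algorithm 1: Matched Bellman Testing**

**Input:** the batches, a function class $\mathcal H$, and integers $k\in[\rho]$ and $\ell\ge1$.

1. Choose $F\subseteq[m]$ with $|F|=k$ and $|U(F)|=(1-\eta_k)N$. Let $\tau_0=\lceil\tau\log_2(2NT^2)\rceil$. From each batch in $F$, keep the $n=\lceil T/\tau_0\rceil$ records at times $1,1+\tau_0,\dots$
2. Let $n_e(x)$ count the kept records of batch $e$ at $x$, and let $n(x)=\min_{e\in F}n_e(x)$. For each $x$ and $l\le n(x)$, merge the $l$-th records at $x$ of these batches as follows. Read each reward from the first batch that has it, and use $1/2$ for agents outside $U(F)$. Let $y$ be the average of these $N$ numbers, and read $s'$ from the first batch. List the results as $(x_j,y_j,s'_j)$.
3. Let $\mathcal H_0\subseteq\mathcal H$ be a smallest $(H/T)$-net in the supremum norm. Set $\bar\eta=\eta_k+4H/T$ and $\Lambda=H^2\log(3T|\mathcal H_0|^2)$. For $f,g\in\mathcal H_0$, let $\phi_{f,g}=\operatorname{sign}(f-g)\,(|f-g|-\bar\eta)_+$ and
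$$\mathcal L(f,g)=\sum_j\Big\{\phi_{f,g}(x_j)\big[f(x_j)-y_j-\gamma\operatorname{val}f(s'_j)\big]-\frac{\bar\eta}2|\phi_{f,g}(x_j)|-\frac12\phi_{f,g}(x_j)^2\Big\}.$$
4. Let $\mathcal V=\{f\in\mathcal H_0:\max_{g\in\mathcal H_0}\mathcal L(f,g)\le\Lambda\}$. If this set is empty, let $\mathcal V=\mathcal H_0$.
5. Pick any $\hat Q\in\mathcal V$. While some $f\in\mathcal V$ has $\mu((f-\hat Q)_+)>H/\ell$, replace $\hat Q$ by $\max\{\hat Q,f\}$.

**Output:** a maximin policy $\hat\pi$ for $\hat Q$.

The main case is $k=\rho$ and $\ell=1$, for which the loop in step 5 never runs. We make no claim about computation or communication costs.

## 4 Theoretical Results

We begin with the assumptions, which are common to both settings.

**Assumption 4.1 (Function Class).** The nonempty class $\mathcal H\subseteq[0,H]^{\mathcal X}$ has pseudo-dimension at most $V$, and $\widetilde{\mathcal T}$ maps $\mathcal H^N$ into $\mathcal H$.

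Under this assumption, the approximation error in the bounds of Zhang et al. is zero.

**Assumption 4.2 (Sample Paths).** The batches are independent. The record process of batch $e$ is stationary with $x_t\sim\nu_e$. Its mixing coefficients (Appendix A) satisfy $\beta_j\le2^{1-j/\tau}$ for a given $\tau\ge1$.

Fix a distribution $\mu$ on $\mathcal X$. Draw the initial state from the state marginal of $\mu$, and choose actions by arbitrary time-dependent randomized Markov rules. We call the resulting law of $x_t$, for any $t\ge0$, *admissible*.

**Assumption 4.3 (Concentrability).** Every admissible $d$ satisfies $d\le C\nu_e$ for every $e\in[m]$.

This is the supremum-norm form of concentrability. It bounds the mean-square coefficients of Zhang et al. by $\sqrt C$, so every batch in our hard instances also satisfies their coverage condition.

Throughout, $4\le V\le S$ and $A\ge3$. For a fixed pattern $\mathcal E$, the minimax error is
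$$\mathfrak M=\inf_{\text{learners}}\ \sup\ \mathbb E\,\|Q^*-Q_{\hat\pi}\|_\mu .$$
The supremum is over instances with $|\mathcal S|\le S$ and $|\mathcal A||\mathcal B|\le A$ that satisfy Assumptions 4.1–4.3. The learner knows $\mathcal H$, $\mu$, $\mathcal E$, and the numerical parameters. We write
$$D_k=V^{1/k}S^{1-1/k},\qquad \iota=\log(2NSAT),\qquad \varepsilon_k=\sqrt{\tau\iota^3CD_k/T}.$$

### 4.1 The Effective Dimension

**Theorem 4.4 (Minimax Error for Every Recording Pattern).** If $C\ge192m^2\rho^2$, then for every $T\ge1$,
$$\frac{c\,\gamma}{N^2\rho^3m^{3/2}}\min\Big\{1,\sqrt{\frac{CD_\rho}{T}}\Big\}\ \le\ \mathfrak M\ \le\ c'H^2\sqrt{\tau\iota^3}\,\min\Big\{1,\sqrt{\frac{CD_\rho}{T}}\Big\}.$$
The lower bound holds already for cooperative instances in which $P$ is known and $\mathcal H$ consists of the $[0,H]$-valued functions that are constant on the cells of a known partition.

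*Proof.* The lower bound is built on the following object. It describes an adversary who is told the set $F$ of batches that observe a state-action pair, and only then chooses the vector of mean rewards. Let $\mathcal P_K$ be the space of polynomials on $\mathbb R^N$ of degree at most $K$ in each variable.

**Definition 4.5 (Hiding Scheme).** Let $K\ge0$ be an integer, $0<\Delta<1/2$, and $\Gamma\ge1$. A $(K,\Delta,\Gamma)$-*hiding scheme* consists of compact sets
$$\mathcal R_\pm\subseteq\Big\{r\in[0,1]^N:\ \frac1N\sum_ir^i=\frac12\pm\Delta\Big\}$$
and probability measures $M_F^\pm$ on $\mathcal R_\pm$, indexed by $F\subseteq[m]$, with two properties.

- **(a)** If $|F|\le K$, then $M_F^+$ and $M_F^-$ have the same marginal on the coordinates in $U(F)$.
- **(b)** For each sign, $M^\pm_{F'}(p)\le\Gamma M^\pm_F(p)$ whenever $|F\triangle F'|=1$ and $p\in\mathcal P_K$ is nonnegative on $\mathcal R_\pm$.

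The parameter $\Gamma$ determines how much the behavior probabilities must vary for a fixed prior to imitate this adversary. For $\lambda_0\in(0,1)$, consider the condition
$$(1+\xi+\xi\Gamma)^m-(1+2\xi)^m\le1,\qquad\text{where}\quad 1+2\xi=\Big(\frac{1+\sqrt{\lambda_0}}{1-\sqrt{\lambda_0}}\Big)^K. \tag{4.1}$$
It holds when $\lambda_0=(4\Gamma m(K+1))^{-2}$, by Lemma B.4. It also holds for any fixed $\lambda_0$ when $\Gamma$ is close enough to $1$.

**Theorem 4.6 (From Hiding Schemes to Lower Bounds).** Suppose that a $(K,\Delta,\Gamma)$-hiding scheme exists and that (4.1) holds. Let $k=K+1$. Let $L\ge2$ and $1\le J\le S/2$ be integers, and let $0<\vartheta\le L/(L+1)$ and $0<\delta\le1$.

There is a prior on cooperative instances with at most $S$ states, $L+1$ actions, and common $P$, $\mathcal H$, and $\mu$. These instances satisfy Assumptions 4.1–4.3 with pseudo-dimension $JL+2$, mixing parameter $1$, and concentrability $L/(\vartheta\lambda_0)$. Under this prior, every learner has
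$$\mathbb E\|Q^*-Q_{\hat\pi}\|_\mu\ \ge\ 2\gamma H_\delta\,\Delta\Big(1-\frac1L\Big)\Big(1-\frac{2mT\vartheta\delta}{J^{1/k}S^{1-1/k}}\Big),$$
where $H_1=H$ and $H_\delta=\sqrt\delta/2$ for $\delta<1$.

See §5.1 for the proof. We apply this theorem to three schemes, which are constructed in §5.2.

**Lemma 4.7 (Existence of Hiding Schemes).**

1. For every $t\in(0,1/4]$, there is a $\big(\rho-1,\ t/(8N^2\rho^2),\ (1-t)^{-2}\big)$-hiding scheme.
2. If $K<\rho$ and $0<\Delta<\eta_K/2$, there is a $(K,\Delta,\Gamma)$-hiding scheme for some finite $\Gamma$.
3. If $m=N\ge8$ and $E_i=\{i\}$, there is a $(\lfloor N/8\rfloor,\Delta,8)$-hiding scheme with $\Delta\ge1/8$ and $\mathcal R_\pm\subseteq\{0,1\}^N$.

In Theorem 4.6, take $L=2$ and $J=\lfloor V/2\rfloor-1$. Then $JL+2\le V$ and $J\ge V/5$, so the last factor in the bound is at least $1-10mT\vartheta\delta/D_k$. Choosing $\delta=\min\{1,D_k/(20mT\vartheta)\}$ gives
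$$\mathbb E\|Q^*-Q_{\hat\pi}\|_\mu\ \ge\ \frac{\gamma H_\delta\Delta}{2}\ \ge\ \frac{\gamma\Delta}4\min\Big\{1,\sqrt{\frac{D_k}{20mT\vartheta}}\Big\}. \tag{4.2}$$
Now use Lemma 4.7(1) with $t=1/4$. This gives $k=\rho$ and $\Delta=1/(32N^2\rho^2)$, and we may take $\Gamma=2$. Set $\lambda_0=1/(64m^2\rho^2)$ and $\vartheta=2/(C\lambda_0)\le2/3$. Then (4.2) is the claimed lower bound.

The upper bound follows from $\mathfrak M\le H$ and the next theorem, which is proved in §5.3.

**Theorem 4.8 (Finite-Sample Bounds for Algorithm 1).** Under Assumptions 4.1–4.3, Algorithm 1 satisfies
$$\mathbb E\|Q^*-Q_{\hat\pi}\|_\mu\le\underbrace{H\eta_k}_{\text{uncovered agents}}+\frac H{\sqrt\ell}+\underbrace{cH^2\sqrt\ell\,\varepsilon_k}_{\text{estimation error}}.$$
If $k=\rho$ and $\ell=1$, it satisfies $\mathbb E\|Q^*-Q_{\hat\pi}\|_\mu\le cH^2\varepsilon_\rho$.

This completes the proof of Theorem 4.4. ∎

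For fixed $\mathcal E$, $\gamma$, and $\tau$, and for small $\epsilon$, the sample complexity of error $\epsilon$ is therefore $CV^{1/\rho}S^{1-1/\rho}/\epsilon^2$ up to logarithms. In the hard instances, the team's problem has a known exact aggregation into at most $V$ cells. The only difficulty is that the separate records cannot be aggregated in the same way.

### 4.2 Nearly Identical Behavior Policies

One might hope that the exponent tends to zero as the behavior policies approach each other. The next result shows that it jumps.

**Theorem 4.9 (Discontinuity at Identical Behavior).**

1. Restricted to instances in which all $\nu_e$ coincide, the minimax error is at most $cH^2\sqrt{\tau\iota^3CV/T}$. The same holds for instances in which all $r^i$ coincide.
2. Fix $\theta\in(0,1)$. Consider instances with three actions and $C=6$ in which every behavior probability lies in $[(1-\theta)/3,(1+\theta)/3]$. Their minimax error is at least $c_{\mathcal E,\theta}\,\gamma\min\{1,\sqrt{D_\rho/T}\}$, where $c_{\mathcal E,\theta}>0$ depends only on $\mathcal E$ and $\theta$.

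*Proof.* For part 1, thin the batches of a minimum cover as in Algorithm 1. For each $j\le n$, pick an agent uniformly at random. Take the $j$-th kept record of the first of these batches that records this agent, and let $y_j$ be that agent's reward. After Step (i) of §5.3, the resulting triples $(x_j,y_j,s'_j)$ are i.i.d. The law of $x_j$ is a mixture of the $\nu_e$, so it satisfies Assumption 4.3. In both cases $\mathbb E[y_j\mid x_j]=\bar r(x_j)$. The rest of §5.3 thus applies with $k=\ell=1$ and with $\eta_k$ replaced by $0$.

For part 2, take $\lambda_0=1-\theta/2$ and $\vartheta=2/3$. Choose $t$ in Lemma 4.7(1) so small that (4.1) holds, and apply (4.2). The concentrability is $3/\lambda_0\le6$, and the behavior probabilities (5.3) lie in the stated range. ∎

### 4.3 Constant Accuracy

The lower bound in Theorem 4.4 shrinks polynomially with the team size. The next two results give errors that are a constant fraction of the largest possible return $H$.

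**Theorem 4.10 (Private Batches).** Let $m=N\ge8$, $E_i=\{i\}$, and $C\ge192N^4$. If
$$NT\le\tfrac1{14}\,V^{8/N}S^{1-8/N},$$
then $\mathfrak M\ge\gamma H/16$, even with deterministic rewards in $\{0,1\}$. In particular, this conclusion holds if $N\ge8\log_2S$ and $NT\le S/28$.

*Proof.* Use Lemma 4.7(3), for which $N/8<k\le N/4$. Take $\lambda_0=(32Nk)^{-2}$ and $\vartheta=2/3$, so that the concentrability is $3/\lambda_0\le192N^4$. Since $D_k\ge V^{8/N}S^{1-8/N}$, we have $\delta=1$ in (4.2). The first inequality in (4.2) gives the claim. ∎

Thus a team of logarithmic size can need $\Omega(S)$ samples for a class of dimension four, with polylogarithmic concentrability.

**Theorem 4.11 (Partial Covers).** Fix $\mathcal E$, $\gamma$, $\tau$, $A$, and $V\ge A+1$. Let $1\le k<\rho$, and let $T=\lceil S^\alpha\rceil$ with
$$1-\frac1k<\alpha<1-\frac1{k+1}.$$
For every $\epsilon>0$ and every sufficiently large fixed $C$,
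$$\gamma\,\frac{A-2}{A-1}\,\eta_k-\epsilon\ \le\ \liminf_{S\to\infty}\frac{\mathfrak M}H\ \le\ \limsup_{S\to\infty}\frac{\mathfrak M}H\ \le\ \eta_k .$$

*Proof.* Since $\alpha>1-1/k$, we have $\varepsilon_k\to0$. Theorem 4.8 with $\ell=\lceil1/\varepsilon_k\rceil$ gives the upper bound.

For the lower bound, use Lemma 4.7(2) with $K=k$ and $\Delta$ close to $\eta_k/2$, and choose $\lambda_0$ by Lemma B.4. Apply Theorem 4.6 with $L=A-1$, $J=\delta=1$, and $\vartheta=L/(L+1)$. Its last factor is $1-O(T/S^{1-1/(k+1)})$, which tends to $1$. ∎

For long horizons and many actions, the two bounds nearly coincide. The normalized error then follows a staircase in $\alpha$, whose steps are the uncovered fractions $\eta_k$. For private batches, these steps are $1-k/N$.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4.6

The proof has three steps.

**Step (i): Replacing the adversary by a fixed prior.** For a multi-index $\kappa\in\mathbb Z_{\ge0}^m$, write $\lambda^\kappa=\prod_e\lambda_e^{\kappa_e}$ and $|\kappa|=\sum_e\kappa_e$. Below, $\lambda_e$ will be proportional to a behavior probability of batch $e$.

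**Lemma 5.1.** Under the hypotheses of Theorem 4.6, there are finitely supported probability measures $\Pi_\pm$ on $[\lambda_0,1]^m\times\mathcal R_\pm$ such that
$$\mathbb E_{\Pi_+}[\lambda^\kappa g(r)]=\mathbb E_{\Pi_-}[\lambda^\kappa g(r)]$$
whenever $|\kappa|\le K$ and $g\in\mathcal P_K$ depends only on the coordinates in $U(\operatorname{supp}\kappa)$.

*Proof.* The case $K=0$ is trivial, so let $K\ge1$.

We first construct the law of one coordinate $\lambda_e$. Let $\mathrm{Ch}_K$ be the Chebyshev polynomial of degree $K$, and put
$$q(z)=\mathrm{Ch}_K\Big(\frac{1+\lambda_0-2z}{1-\lambda_0}\Big).$$
There are nodes $\lambda_0=z_0<\dots<z_K=1$ with $q(z_j)=(-1)^j$. The Lagrange weights $\omega_j=\prod_{l\ne j}z_l/(z_l-z_j)$ have sign $(-1)^j$. They satisfy $\sum_j\omega_jp(z_j)=p(0)$ for every polynomial $p$ of degree at most $K$. Using $\mathrm{Ch}_K((u+u^{-1})/2)=(u^K+u^{-K})/2$, we get
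$$\sum_j\omega_j=1,\qquad\sum_j|\omega_j|=q(0)=\frac12\Big(1+2\xi+\frac1{1+2\xi}\Big).$$
Hence the positive weights sum to $(1+\xi)^2/(1+2\xi)$, and the negative weights sum to $-\xi^2/(1+2\xi)$.

Define $w(z_j)=1+\xi$ for even $j$, and $w(z_j)=-\xi$ for odd $j$. The numbers $\omega_j/w(z_j)$ are positive and sum to one. Draw $\lambda_1,\dots,\lambda_m$ independently from the nodes with these probabilities. Then
$$\mathbb E[w(\lambda_e)]=1,\qquad \mathbb E[w(\lambda_e)\lambda_e^{\,l}]=0\quad\text{for }1\le l\le K. \tag{5.1}$$

Next, define the signed weights
$$\psi_F(\lambda)=\prod_{e\in F}\big(1-w(\lambda_e)\big)\prod_{e\notin F}w(\lambda_e),\qquad F\subseteq[m].$$
They sum to one for each $\lambda$. By independence and (5.1), for $|\kappa|\le K$,
$$\mathbb E[\psi_F(\lambda)\lambda^\kappa]=\mathbb E[\lambda^\kappa]\cdot\mathbf 1\{F=\operatorname{supp}\kappa\}. \tag{5.2}$$
So these weights select exactly the set of batches that occur in a monomial.

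For fixed $\lambda$ and a fixed sign, consider the linear functional
$$I_\lambda^\pm(p)=\sum_F\psi_F(\lambda)\,M_F^\pm(p),\qquad p\in\mathcal P_K.$$
We claim that it is integration against a probability measure on $\mathcal R_\pm$, although some weights are negative. Let $F_0=\{e:w(\lambda_e)<0\}$ and $d_F=|F\triangle F_0|$. Then $|\psi_F(\lambda)|=(1+\xi)^{m-d_F}\xi^{d_F}$. If $p\ge0$ on $\mathcal R_\pm$, repeated use of property (b) gives
$$|M^\pm_F(p)-M^\pm_{F_0}(p)|\le(\Gamma^{d_F}-1)M^\pm_{F_0}(p).$$
Therefore, by (4.1),
$$I^\pm_\lambda(p)\ge M^\pm_{F_0}(p)\Big[1-\sum_F|\psi_F(\lambda)|(\Gamma^{d_F}-1)\Big]=M^\pm_{F_0}(p)\big[1-(1+\xi+\xi\Gamma)^m+(1+2\xi)^m\big]\ge0 .$$

Let $\Phi(r)$ be the vector of monomials spanning $\mathcal P_K$. Suppose that $I_\lambda^\pm(\Phi)$ lies outside the compact convex hull of $\Phi(\mathcal R_\pm)$. Since $I_\lambda^\pm(1)=1$, a separating affine function gives $p\in\mathcal P_K$ with $p\ge0$ on $\mathcal R_\pm$ and $I^\pm_\lambda(p)<0$, a contradiction. So $I_\lambda^\pm$ is integration against a finitely supported probability measure on $\mathcal R_\pm$.

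Take this measure as the law of $r$ given $\lambda$ under $\Pi_\pm$. By (5.2),
$$\mathbb E_{\Pi_\pm}[\lambda^\kappa g(r)]=\sum_F\mathbb E[\psi_F(\lambda)\lambda^\kappa]\,M_F^\pm(g)=\mathbb E[\lambda^\kappa]\,M^\pm_{\operatorname{supp}\kappa}(g).$$
Since $|\operatorname{supp}\kappa|\le K$, property (a) shows that this does not depend on the sign. ∎

**Step (ii): The instances.** Let $n_0=\lfloor(S-1)/J\rfloor$ and $S'=Jn_0$, so that $S'\ge S-J\ge S/2$. There is one idle state, and there are $S'$ *hard* states, divided into $J$ blocks of size $n_0$. Agent 1 has the actions $0,1,\dots,L$, and every other agent has a single action.

Let $\mu_{\mathcal S}$ put mass $1-\delta$ on the idle state and spread mass $\delta$ uniformly over the hard states. Let $\mu$ be its product with the uniform law on actions.

Transitions ignore the action. With probability $1/2$, the state is reset by a draw from $\mu_{\mathcal S}$. Otherwise, the idle state stays fixed, and a hard state moves to a uniformly random hard state. Both moves preserve $\mu_{\mathcal S}$, and all batches start from this law.

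For each block $j$, draw $a_j^*\in[L]$ uniformly and independently. For each state $s$ in block $j$ and each $a\in[L]$, independently draw
$$(\lambda(s,a),r(s,a))\sim\begin{cases}\Pi_+,&a=a_j^*,\\ \Pi_-,&a\ne a_j^*.\end{cases}$$
The rewards at $(s,a)$ are independent Bernoulli variables with means $r^i(s,a)$. All rewards at the idle state or under action $0$ are zero. The behavior policies are uniform at the idle state. At a hard state,
$$\pi_e(a\mid s)=\vartheta\lambda_e(s,a)/L\quad\text{for }a\in[L], \tag{5.3}$$
and action $0$ has the remaining probability.

We check the three assumptions.

- *Function class.* Partition the state-action pairs into $JL+2$ cells. One cell contains the pairs at the idle state, and one contains the hard states with action $0$. There is one further cell for each block and each $a\in[L]$. Let $\mathcal H$ consist of all $[0,H]$-valued functions constant on the cells. Its pseudo-dimension is $JL+2$. Both $\bar r$ and $P(\cdot\mid s,a)$ are constant on cells, so $\mathcal T\mathcal H\subseteq\mathcal H$. Convexity of $\mathcal H$ gives closure under $\widetilde{\mathcal T}$.
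- *Mixing.* A reset in any of the $j-1$ transitions from $s_{t+1}$ to $s_{t+j}$ makes the future independent of the past. Hence $\beta_j\le2^{1-j}$.
- *Concentrability.* Every admissible distribution has state marginal $\mu_{\mathcal S}$. Since $1-\vartheta\ge1/(L+1)\ge\vartheta/L$, every behavior probability is at least $\vartheta\lambda_0/L$.

**Step (iii): Indistinguishability and loss.** We generate (5.3) in two stages. Each visit to a hard state is declared *active* independently with probability $\vartheta$. An inactive visit plays action $0$. An active visit of batch $e$ plays $a\in[L]$ with probability $\lambda_e(s,a)/L$, and plays $0$ otherwise.

Let $\mathcal W$ consist of all state sequences and activity indicators. It is independent of the random instance, and we reveal it to the learner. Given $\mathcal W$, only the outcomes of active visits depend on the instance.

Fix $\mathcal W$ and a hard state $s$ with at most $K$ active visits over all batches. The probability of any list of outcomes at $s$ is a product of at most $K$ factors. Each factor has one of the forms
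$$1-\frac1L\sum_{a\in[L]}\lambda_e(s,a),\qquad\quad\frac{\lambda_e(s,a)}L\prod_{i\in E_e}r^i(s,a)^{o_i}\big(1-r^i(s,a)\big)^{1-o_i},$$
where $o_i\in\{0,1\}$ are the recorded rewards. Expanding gives a linear combination of terms
$$\prod_{a\in[L]}\lambda(s,a)^{\kappa_a}\,g_a(r(s,a)),$$
in which every pair $(\kappa_a,g_a)$ meets the conditions of Lemma 5.1. The draws for different actions are independent given $a^*=(a_j^*)_j$. Hence the law of the outcomes at $s$, averaged over these draws, does not depend on $a^*$.

Call a block *hidden* if each of its states has at most $K$ active visits. This event is determined by $\mathcal W$. Given $\mathcal W$ and $a^*$, the outcomes at different states are independent, and those in block $j$ depend on $a^*$ only through $a_j^*$. So if block $j$ is hidden, then $a_j^*$ remains uniform given all the data.

Let $Y$ be the total number of active visits, so that $\mathbb EY=mT\vartheta\delta$. Given their times, the active visits fall on independent uniform hard states. A union bound over the states of a block and over $k$-tuples of visits gives
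$$\mathbb P(\text{block }j\text{ is not hidden})\le\mathbb E\min\{1,n_0(Y/S')^k\}\le\frac{n_0^{1/k}\,\mathbb EY}{S'}\le\frac{2mT\vartheta\delta}{J^{1/k}S^{1-1/k}}=:p_0 .$$
The second inequality uses $\min\{1,u^k\}\le u$ for $u\ge0$.

Let $R$ be the average, over hard states $s$, of
$$\frac12+\Delta-\sum_a\hat\pi(a\mid s)\,\bar r(s,a).$$
In block $j$, every action other than $a_j^*$ loses at least $2\Delta$. Hence $\mathbb ER\ge2\Delta(1-1/L)(1-p_0)$. For a hard state $s$,
$$(Q^*-Q_{\hat\pi})(s,a)=R\sum_{t\ge1}\gamma^t\,\mathbb P(s_t\text{ is hard}\mid s_0=s).$$
This is at least $\gamma R/2$, and it equals $\gamma HR$ when $\delta=1$. The hard states have mass $\delta$, so $\|Q^*-Q_{\hat\pi}\|_\mu\ge\gamma H_\delta R$. Taking expectations completes the proof. ∎

### 5.2 Proof of Lemma 4.7

Parts 1 and 2 use the same construction, with $\mathcal R_\pm$ equal to the full slices in Definition 4.5. Let $y$ be uniform on $[-h,h]^{N-1}$, and let $z(y)=(y,-\sum_iy_i)$. Choose vectors $v_F\ge0$ such that
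$$\sum_iv_F^i=N\Delta,\qquad \|v_F\|_\infty+Nh\le\tfrac12,\qquad v_F=0\text{ on }U(F)\text{ whenever }|F|\le K.$$
Let $M_F^\pm$ be the law of $\frac12\mathbf 1+z(y)\pm v_F$. It is supported on $\mathcal R_\pm$, and property (a) is immediate.

**Part 1.** Here $K=\rho-1$ and $\Delta=t/(8N^2\rho^2)$. Take $h=1/(4N)$ and $v_F=N\Delta\,\mathbf e_{i(F)}$, where $\mathbf e_i$ is the $i$-th unit vector. We choose $i(F)\notin U(F)$ if $|F|\le K$, and $i(F)=N$ otherwise.

Fix a sign and $p\in\mathcal P_K$ that is nonnegative on $\mathcal R_\pm$. The polynomial
$$q(y)=p\big(\tfrac12\mathbf 1+z(y)\pm N\Delta\,\mathbf e_N\big)$$
has degree at most $2K$ in each variable. If $i(F)=N$, then $M_F^\pm(p)$ is the average of $|q|$ over the cube. If $i(F)=i<N$, it is the average of $|q|$ over the cube translated by $\pm N\Delta$ in coordinate $i$.

Fix the other coordinates. The two intervals in coordinate $i$ overlap, and their union $I$ has length at least $2h$. By Lemma B.3, a subinterval of length $N\Delta$ carries at most the fraction
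$$\frac{N\Delta(2K+1)^2}{2h}\le8N^2\rho^2\Delta=t$$
of $\int_I|q|$. So each of the two intervals carries at least the fraction $1-t$. After integrating over the other coordinates, the two averages are within a factor $(1-t)^{-1}$ of each other. Comparing any two indices through the index $N$ gives $\Gamma=(1-t)^{-2}$.

**Part 2.** For $|F|\le K$, let $v_F$ spread the total $N\Delta$ evenly over the agents outside $U(F)$. For other $F$, let $v_F=v_\emptyset$. Then $\|v_F\|_\infty\le\Delta/\eta_K<1/2$, so a sufficiently small $h>0$ is allowed.

Fix a sign. The support of each $M_F^\pm$ has nonempty interior in the hyperplane containing $\mathcal R_\pm$. Hence $p\mapsto M_F^\pm(|p|)$ is a norm on the restrictions of $\mathcal P_K$ to that hyperplane. Finitely many norms on a finite-dimensional space are equivalent, which gives property (b).

**Part 3.** Let $K=\lfloor N/8\rfloor$, $N_-=\lceil N/4\rceil$, and $N_+=N-N_-$. Let $\mathcal R_\pm$ be the set of binary vectors with exactly $N_\pm$ ones. Then $\Delta=1/2-N_-/N\ge1/8$.

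For $G\subseteq[N]$ with $|G|\le K$, define $M_G^\pm$ as follows. Draw the coordinates in $G$ as independent fair bits, and complete them to a uniformly random element of $\mathcal R_\pm$. Property (a) holds by construction.

Every vector in $\mathcal R_\pm$ has at least $N/4$ zeros and at least $N/4$ ones. So, under $M_G^\pm$ and given the coordinates in $G$, any other coordinate takes each value with probability at least $1/8$. Adding an index $i$ to $G$ replaces this conditional probability by $1/2$ and changes nothing else. Hence, for $|G|<K$,
$$\tfrac12\le M^\pm_{G\cup\{i\}}(\{r\})\big/M_G^\pm(\{r\})\le4\qquad\text{for all }r\in\mathcal R_\pm .$$

For $|F|>K$, set $M_F^\pm=M_G^\pm$, where $G$ consists of the $K$ smallest elements of $F$. Adding or removing one element of $F$ changes $G$ by at most one removal and one addition. Property (b) follows with $\Gamma=8$. ∎

### 5.3 Proof of Theorem 4.8

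**Step (i): Concentration.** By the definition of $\beta$-mixing and induction, the kept records of a batch are within total variation $(n-1)\beta_{\tau_0}$ of an i.i.d. sample. Over $k\le N$ batches, the total is at most $1/T$. The error is always at most $H$, so we may assume i.i.d. records at a cost of $H/T$.

Condition on the points $x$ of all kept records. The merged records are then independent, and $\mathbb Ey_j=\bar r(x_j)+\zeta(x_j)$ for a function $\zeta$ with $|\zeta|\le\eta_k/2$. Hence
$$f(x_j)-y_j-\gamma\operatorname{val}f(s'_j)=(f-\mathcal Tf-\zeta)(x_j)+X_j(f),$$
where the $X_j(f)$ are independent and centered, and each lies in an interval of length $H$. Fix $f,g\in\mathcal H_0$, and write $\phi=\phi_{f,g}$. Hoeffding's lemma with parameter $\pm2/H^2$ shows that
$$\Big|\sum_j\phi(x_j)X_j(f)\Big|\le\frac14\sum_j\phi(x_j)^2+\Lambda \tag{5.4}$$
fails with probability at most $2e^{-2\Lambda/H^2}$.

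Now let $W(x)=-\log\mathbb Ee^{-n(x)}$ and $h=\phi^2/H^2\in[0,1]$. By Lemma B.2 and Jensen's inequality,
$$\mathbb E\exp\Big(-\sum_xh(x)n(x)\Big)\le\prod_x\mathbb Ee^{-h(x)n(x)}\le\exp\Big(-\sum_xh(x)W(x)\Big).$$
By Markov's inequality,
$$\sum_xW(x)\phi(x)^2\le\sum_j\phi(x_j)^2+\Lambda \tag{5.5}$$
fails with probability at most $e^{-\Lambda/H^2}$. With probability at least $1-1/T$, both (5.4) and (5.5) hold for all pairs $f,g$. We work on this event, at a further cost of $H/T$.

Since $\mathcal T\mathcal H\subseteq\mathcal H$ and $\mathcal T$ is a contraction, $Q^*$ lies in the closure of $\mathcal H$. So some $f^*\in\mathcal H_0$ has $\|f^*-Q^*\|_\infty\le H/T$. It satisfies $|f^*-\mathcal Tf^*-\zeta|\le\bar\eta/2$. Then (5.4) gives $\mathcal L(f^*,g)\le\Lambda$ for all $g$, and so $f^*\in\mathcal V$.

For $f\in\mathcal V$, choose $g\in\mathcal H_0$ with $\|g-\mathcal Tf\|_\infty\le H/T$, and write $\phi_f=\phi_{f,g}$. We have $\phi_f\cdot(f-g)=\phi_f^2+\bar\eta|\phi_f|$ and $|g-\mathcal Tf-\zeta|\le\bar\eta/2$. Thus (5.4) gives
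$$\Lambda\ge\mathcal L(f,g)\ge\frac14\sum_j\phi_f(x_j)^2-\Lambda .$$
Together with (5.5) and the definition of $\phi_f$, this yields
$$\sum_xW(x)\phi_f(x)^2\le9\Lambda,\qquad |f-\mathcal Tf|\le\eta_k+5H/T+|\phi_f|. \tag{5.6}$$

**Step (ii): Change of measure.** We show that
$$\|\phi_f\|_d\le cH\varepsilon_k\qquad\text{for all }f\in\mathcal V\text{ and all admissible }d. \tag{5.7}$$
Let $h=\phi_f^2/H^2$. For each state $s$, let $x_s$ maximize $h$ among the points of $\mathcal X$ with state $s$. The distribution that puts the whole state mass $d(s)$ on $x_s$ is also admissible. Hence $u_s:=nd(s)/C$ satisfies $u_s\le n\nu_e(x_s)$ for every $e$.

The counts $n_e(x_s)$, $e\in F$, are independent binomial variables. Therefore
$$W(x_s)\ge1-\mathbb Ee^{-n(x_s)}\ge\tfrac12(1-e^{-u_s})^k,\qquad e^{-W(x_s)}\le\sum_{e\in F}\mathbb Ee^{-n_e(x_s)}\le ke^{-u_s/2}.$$
Let $\bar u=4\log(2k)$. If $u_s\ge\bar u$, the second bound gives $u_s\le4W(x_s)$. Otherwise, the first bound and $1-e^{-u}\ge u/(1+u)$ give $u_s\le(1+\bar u)(2W(x_s))^{1/k}$.

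By (5.6) and Lemma B.1, we have $\Xi:=\sum_sW(x_s)h(x_s)\le cV\iota$. Using $h\le h^{1/k}$, Hölder's inequality, and $V\le D_k$, we get
$$\sum_su_sh(x_s)\le4\,\Xi+(1+\bar u)\,S^{1-1/k}(2\,\Xi)^{1/k}\le c\,\iota^2D_k .$$
Finally, $\|\phi_f\|_d^2\le(H^2C/n)\sum_su_sh(x_s)$ and $1/n\le c\tau\iota/T$. This proves (5.7).

**Step (iii): Error propagation.** For any stationary pair $(\pi,\sigma)$ and any function $u$, Jensen's inequality gives
$$\|(I-\gamma P_{\pi,\sigma})^{-1}u\|_\mu\le H\sup_{d\text{ admissible}}\|u\|_d. \tag{5.8}$$
Let $\sigma$ be a best response to $\hat\pi$. Since $\hat\pi$ is maximin for $\hat Q$, we have $\bar r+\gamma P_{\hat\pi,\sigma}\hat Q\ge\mathcal T\hat Q$. Hence
$$\hat Q-Q_{\hat\pi}\le(I-\gamma P_{\hat\pi,\sigma})^{-1}(\hat Q-\mathcal T\hat Q)_+ . \tag{5.9}$$

Each pass through step 5 raises $\mu(\hat Q)\in[0,H]$ by more than $H/\ell$. So $\hat Q$ is the maximum of at most $\ell$ functions $f_l\in\mathcal V$. Monotonicity of $\mathcal T$ and (5.6) give
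$$\hat Q-\mathcal T\hat Q\le\max_l(f_l-\mathcal Tf_l)\le\eta_k+5H/T+\max_l|\phi_{f_l}| .$$
By (5.7), (5.8), and $1/T\le\varepsilon_k$, the right-hand side of (5.9) has $\mu$-norm at most $H\eta_k+cH^2\sqrt\ell\,\varepsilon_k$. Also, $Q^*-\hat Q\le H/T+(f^*-\hat Q)_+$, and the stopping rule gives $\|(f^*-\hat Q)_+\|_\mu^2\le H^2/\ell$. Since $Q^*-Q_{\hat\pi}\ge0$, adding these bounds proves the first claim.

If $k=\rho$ and $\ell=1$, then $\eta_k=0$ and $\hat Q\in\mathcal V$. Let $\pi^*$ be maximin for $Q^*$, and let $\hat\sigma$ be minimax for $\hat Q$. Then $\mathcal TQ^*-\mathcal T\hat Q\le\gamma P_{\pi^*,\hat\sigma}(Q^*-\hat Q)$, so
$$Q^*-\hat Q\le(I-\gamma P_{\pi^*,\hat\sigma})^{-1}|\mathcal T\hat Q-\hat Q| .$$
Adding (5.9) and applying (5.6)–(5.8) proves the second claim. ∎

## 6 Conclusions

We determined the effective dimension of decentralized batch MARL when the rewards are spread over several trajectories. It is $V^{1/\rho}S^{1-1/\rho}$, where $\rho$ is the set-cover number of the records. The state-independent guarantees of Zhang et al. (2018) therefore do not extend to any pattern with $\rho\ge2$ without further assumptions, such as a common data distribution.

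Our bounds leave polynomial gaps in the horizon and in the numbers of agents and batches. Our hard instances also rely on the behavior policies being unknown. It remains open what happens when those policies are known but induce different, slowly mixing state distributions.

## References

- Amortila, P., Cao, T. and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.
- Antos, A., Szepesvári, C. and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning* 71.
- Barreto, A. et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
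- Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* 11.
- Kar, S., Moura, J. M. F. and Poor, H. V. (2013). QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations. *IEEE Transactions on Signal Processing* 61.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR* 9.
- Pérolat, J., Scherrer, B., Piot, B. and Pietquin, O. (2015). Approximate dynamic programming for two-player zero-sum Markov games. *ICML*.
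- Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
- Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13.
- Woo, J., Shi, L., Joshi, G. and Chi, Y. (2024). Federated offline reinforcement learning: Collaborative single-policy coverage suffices. arXiv:2402.05876.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhang, K., Yang, Z., Liu, H., Zhang, T. and Başar, T. (2018). Finite-sample analysis for decentralized batch multi-agent reinforcement learning with networked agents. arXiv:1812.02783.
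- Zhou, D., Zhang, Y., Sonabend-W, A., Wang, Z., Lu, J. and Cai, T. (2022). Federated offline reinforcement learning. arXiv:2206.05581.

## A Definitions

**Definition A.1 ($\beta$-Mixing).** For a process $(Z_t)$, consider the past $(Z_1,\dots,Z_t)$ and the future $(Z_{t+j},Z_{t+j+1},\dots)$. The coefficient $\beta_j$ is the supremum over $t$ of the total variation distance between their joint law and the product of their laws.

**Definition A.2 (Pseudo-Dimension).** The pseudo-dimension of $\mathcal H$ is the VC-dimension of the family of subgraphs $\{(x,u):u\le f(x)\}$, $f\in\mathcal H$.

## B Auxiliary Results

**Lemma B.1.** The net in Algorithm 1 satisfies $|\mathcal H_0|\le(SAT+1)^V$.

*Proof.* A family of VC-dimension at most $V$ has at most $(n+1)^V$ traces on $n$ points (Sauer, 1972). Apply this to the subgraphs on $\mathcal X\times\{H/T,2H/T,\dots,H\}$. Two functions with the same trace differ by at most $H/T$ everywhere. ∎

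**Lemma B.2 (Joag-Dev and Proschan, 1983).** The coordinates of a finite family of independent multinomial vectors are negatively associated. In particular, if $g_1,\dots,g_l$ are nonnegative nonincreasing functions of pairwise disjoint sets of these coordinates, then $\mathbb E\prod_jg_j\le\prod_j\mathbb Eg_j$.

**Lemma B.3.** A polynomial $q$ of degree at most $d$ on an interval $I$ satisfies
$$\max_I|q|\le\frac{(d+1)^2}{|I|}\int_I|q|.$$

*Proof.* Rescale so that $I=[-1,1]$. The Legendre polynomials $L_j$ satisfy $|L_j|\le1$ on $I$, and
$$q(u)=\sum_{j=0}^d\frac{2j+1}2\,L_j(u)\int_IqL_j .$$
The claim follows from $\sum_{j=0}^d(2j+1)=(d+1)^2$. ∎

**Lemma B.4.** Condition (4.1) holds for $\lambda_0=(4\Gamma m(K+1))^{-2}$.

*Proof.* Put $u=\sqrt{\lambda_0}$. Then
$$\log(1+2\xi)=K\log\frac{1+u}{1-u}\le\frac{2Ku}{1-u^2}\le2(K+1)u=\frac1{2\Gamma m}.$$
Since $e^y-1\le4y/3$ for $y\in[0,1/2]$, we obtain $\xi\le1/(3\Gamma m)$. Hence $(1+\xi+\xi\Gamma)^m\le e^{2/3}<2$, while $(1+2\xi)^m\ge1$. ∎
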